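\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mle}{\widehat p_n}
\newcommand{\tq}{\tilde q}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{A finite sample Wilks inequality for univariate log-concave distributions and the power of the likelihood ratio test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study likelihood ratio inference from an independent sample of a log-concave distribution on $\ZZ$ or $\RR$. A hypothesis has order $k$ if it involves only the distribution function and the local behaviour of the density at $k$ points. Hypotheses on density values, hazards, quantiles, knots and the mode are examples. For $n\ge3$ and $\alpha\ge e^{-n}$, we prove that with probability at least $1-\alpha$ the log-likelihood ratios of all true hypotheses of order $k$ are simultaneously at most $\{\sqrt{\log(2/\alpha)}+9\sqrt{k\log(31n)}\}^2$. For fixed $\alpha$, the resulting confidence sets contain, with high probability, only values attained within squared Hellinger distance $O(k\log n/n)$ of the truth. On $\ZZ$, for $k\le n^{1/12}$, no simultaneous method improves this order. When both error probabilities are set to a common value between $e^{-n}$ and $\exp(-C_\varepsilon k\log^2n)$, the likelihood ratio test with $(1+\varepsilon)n$ observations meets this target at every log-concave alternative at which some test with $n$ observations does.
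\end{abstract}

\section{Introduction}

A main attraction of log-concavity is that maximum likelihood can be used, without tuning, much as in a parametric model. This is well understood for estimation, and less so for inference. Balabdaoui, Jankowski, Rufibach and Pavlides (2013) studied the maximum likelihood estimator (MLE) of a log-concave probability mass function (pmf). They built confidence intervals by simulating from a limit law that depends on the unknown knots of the log-pmf. The knots are replaced by those of the MLE, on the strength of a degrees of freedom heuristic. Geometric tails, and grids that change with the sample size, fall outside the method. The authors also pointed out that there was no log-concave counterpart to the likelihood ratio approach of Banerjee and Wellner (2001), which needs no nuisance estimates.

In a regular parametric model, two theorems justify the likelihood ratio. By Wilks' theorem, its size under the null depends on the number of restrictions tested, and not on the number of nuisance parameters. By results going back to Hoeffding (1965), its error exponents are the best possible at every alternative. In this work, we prove finite sample versions of both for the univariate log-concave model, with logarithmic remainders. The model is assumed to be well-specified. We assume nothing about smoothness, knots, support or tails, and the discrete and continuous cases are treated together.

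In Section 2, we define hypotheses and functionals of order $k$ and give the deterministic result on which the paper rests. Given two log-concave densities, one of them can be altered, without changing its features at $k$ chosen points, so that their ratio has only $O(k)$ monotone pieces. The altered density is less favourable for testing than the original.

In Section 3, we show that a critical value of order $k\log n+\log(1/\alpha)$ is valid for all hypotheses of order $k$ at once, for any $\alpha\ge e^{-n}$. By contrast, the log-likelihood ratio between the MLE and the true density can grow like $n^{1/5}$. Thus the likelihood set that we use need not contain the truth, and yet it covers each of its features of order $k$.

Section 4 concerns power. At a fixed level, the likelihood set excludes every value of every functional of order $k$ that is not attained within squared Hellinger distance $O(k\log n/n)$ of the truth. For simultaneous inference on $\ZZ$ with $k\le n^{1/12}$, this order is optimal. For error probabilities between $e^{-n}$ and $\exp(-C_\varepsilon k\log^2n)$, and not too unequal, we obtain the exact constant. The likelihood ratio test then needs at most $1+\varepsilon$ times as many observations as the Neyman--Pearson test of the hardest null distribution against the true alternative. This holds uniformly over hypotheses of order $k$ and log-concave alternatives. We end with confidence bands, and show that the plug-in intervals mentioned above are not uniformly valid.

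The closest work on the likelihood ratio is that of Doss and Wellner (2019), who found its limit law for the mode of a log-concave density with negative curvature there; see also Doss (2019) for concave regression. Deng, Han and Sen (2023) obtained asymptotic pivots for local parameters, also under curvature conditions. These results concern one parameter of one fixed density. Walther, Ali, Shen and Boyd (2022) gave a finite sample band from a multiscale confidence set, and noted that no band based on maximum likelihood was known. Two-point benchmarks go back to Le Cam and to Donoho and Liu (1991). They are attained at each individual function, up to constants, by the intervals of Cai, Low and Xia (2013) for a convex function in Gaussian noise. For the centre of a symmetric log-concave law, see Compton and Valiant (2025) and Wang and Gao (2026). What is new here is that the ordinary likelihood ratio handles a whole class of functionals at once, in finite samples, and with the best constant when the error probabilities are small.

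Section 5 discusses the limits of the results. The proofs are in the Appendix.

\section{Local features of log-concave distributions}

Let $\XX$ be $\ZZ$ with counting measure or $\RR$ with Lebesgue measure. Integrals are taken with respect to this measure $\mu$, intervals are subsets of $\XX$, and a pmf is called a density. Let $\LC$ be the class of probability densities $e^\psi$ with $\psi:\XX\to[-\infty,\infty)$ concave. We do not impose semicontinuity at the ends of the support. For $q\in\LC$, write $Q$ for the distribution, $F_q$ for the distribution function and $\|q\|$ for $\sup q$. Put
\[
h^2(p,q)=1-\int\sqrt{pq},\qquad \KL(p\|q)=\int p\log(p/q).
\]
The letter $C$ denotes universal constants, whose values may change from line to line.

\begin{definition}
For a finite set $S\subset\XX$ and $q,\tq\in\LC$, write $\tq\sim_Sq$ if, for each $x\in S$, we have $F_{\tq}(x)=F_q(x)$ and $\tq=q$ on a neighbourhood of $x$. On $\ZZ$ the neighbourhood is $\{x-1,x,x+1\}$.

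A hypothesis $\HH\subset\LC$ has \emph{order} $k\ge1$ if for each $q\in\HH$ there is a set $S$ of at most $k$ points such that $\tq\sim_Sq$ implies $\tq\in\HH$. A functional $T$ on $\LC$ has order $k$ if each set $\{T=t\}$ has order $k$.
\end{definition}

The value $q(x)$, the tail probability $1-F_q(x)$, the hazard at $x$, the one-sided slopes of $\log q$ at $x$, and the indicator that $x$ is a knot all have order one. Since $S$ may depend on $q$, so do each quantile, the smallest mode, and $\|q\|$. Interval probabilities and the interquartile range have order two. Any function of several functionals has as order the sum of their orders. No continuity is required.

\subsection{Least favourable pairs}

The ratio of two log-concave densities can oscillate arbitrarily often; see, for example, Shi, Wang and Ma (2026, Section 6.2). The next result removes the oscillations from an interval while keeping its mass and everything outside it.

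\begin{theorem}\label{thm:pair}
Let $p,q\in\LC$ be positive on a compact interval $J=[a,b]$. There exist $\tq\in\LC$ and $\kappa\in[\inf_Jq/p,\ \sup_Jq/p]$ with the following properties.
\begin{itemize}
\item[(a)] $\tq=q$ outside $(a,b)$. In particular $\int_J\tq=\int_Jq$.
\item[(b)] At each point of $J$, $\tq$ lies between $q$ and $\kappa p$.
\item[(c)] $J$ is the union of consecutive intervals $J_1,J_2,J_3$, possibly empty, such that $\log\tq$ is affine on $J_1$ and on $J_3$, and $\tq=\kappa p$ on $J_2$.
\item[(d)] $\int_Ju(p/\tq)\,q\le\int_Ju(p/\tq)\,\tq$ for every nondecreasing $u:(0,\infty)\to\RR$. In particular $\int_Jpq/\tq\le P(J)$.
\end{itemize}
\end{theorem}

We say that $\tq$ is obtained by \emph{straightening $q$ towards $p$} on $J$. Several disjoint intervals are treated one after another, each with its own $\kappa$. By (c), the ratio $p/\tq$ is log-concave on each of the three pieces. By (d), its law on $J$ is stochastically smaller under $q$ than under $\tq$. The passage from (b) to (d) is Huber's (1965) argument for least favourable pairs. The work lies in obtaining (b) and (c) without leaving $\LC$.

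\section{Properties of the likelihood ratio statistic}

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $p_0\in\LC$, and let $\ell_n(q)=\sum_i\log q(X_i)$. The MLE $\mle$ exists almost surely and is supported on the range of the data; see Balabdaoui et al.\ (2013) for $\ZZ$, where the result is credited to Weyermann, and D\"umbgen and Rufibach (2009) for $\RR$. Define
\[
\LL_n(c)=\{q\in\LC:\ \ell_n(\mle)-\ell_n(q)\le c\}.
\]
The likelihood ratio test with critical value $c$ rejects $\HH$ when $\HH\cap\LL_n(c)$ is empty. The associated confidence set for a functional $T$ is $T(\LL_n(c))$.

Differentiating the log-likelihood of the normalised density $\mle^{\,1-t}q^t$ at $t=0+$ gives the known inequality
\begin{equation}\label{eq:pyth}
n\,\KL(\mle\|q)\le\ell_n(\mle)-\ell_n(q),\qquad q\in\LC;
\end{equation}
see D\"umbgen, Samworth and Schuhmacher (2011, Remark 2.3). On $\RR$, the minimax risk in squared Hellinger distance has order $n^{-4/5}$ (Kim and Samworth, 2016). Hence the worst case expectation of $\ell_n(\mle)-\ell_n(p_0)$ is at least of order $n^{1/5}$. Our first main result shows that almost all of this cancels when a hypothesis of small order is tested. Put
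\[
c_n(k,\alpha)=\Big(\sqrt{\log(2/\alpha)}+9\sqrt{k\log(31n)}\Big)^2 .
\]

\begin{theorem}\label{thm:level}
Let $p_0\in\LC$, $n\ge3$ and $e^{-n}\le\alpha<1$. With probability at least $1-\alpha$, the following holds for all $k\ge1$ and all $S\subset\XX$ with $|S|\le k$: there is a $\tq\in\LL_n(c_n(k,\alpha))$ such that $\tq\sim_Sp_0$.
\end{theorem}

On this event no true hypothesis of order $k$ is rejected at the critical value $c_n(k,\alpha)$, and $T(p_0)\in T(\LL_n(c_n(k,\alpha)))$ for every $T$ of order $k$. The hypothesis, the functional and $k$ may therefore be chosen after seeing the data.

Combining the theorem with \eqref{eq:pyth} and the data processing inequality gives a bound for the MLE itself.

\begin{corollary}\label{cor:part}
On the event of Theorem \ref{thm:level}, for every $k\ge1$ and every partition $\Pi$ of $\XX$ into at most $k+1$ intervals,
\[
n\sum_{I\in\Pi}\widehat P_n(I)\log\frac{\widehat P_n(I)}{P_0(I)}\le c_n(k,\alpha),
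\]
where $\widehat P_n$ is the distribution with density $\mle$.
\end{corollary}

\section{Power of the likelihood ratio test}

\begin{definition}
We say that $p_0$ is \emph{$(n,\alpha,\beta)$-separated} from $\HH$ if, for each $q\in\HH$, some test of the simple null $q$ against $p_0$, based on $n$ observations, has level $\alpha$ and type II error at most $\beta$.
\end{definition}

Separation is necessary for any level $\alpha$ test of $\HH$ to have power $1-\beta$ at $p_0$, even a test designed for that $p_0$. We use it as our benchmark.

\subsection{Accuracy at conventional levels}

\begin{theorem}\label{thm:acc}
Let $p_0\in\LC$, $n\ge3$ and $0<\beta<1$. With probability at least $1-\beta$, the following holds for all $k\ge1$, $c\ge0$, $q\in\LL_n(c)$ and $|S|\le k$: there is a $\tq\in\LC$ with $\tq\sim_Sq$ and
\[
n\,h^2(p_0,\tq)\le c+Ck\log(n/\beta).
\]
\end{theorem}

Together with Theorem \ref{thm:level}, this shows that for $\alpha\ge e^{-n}$, with probability at least $1-2\alpha$, every functional $T$ of order $k$ satisfies
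\begin{equation}\label{eq:sand}
T(p_0)\in T\big(\LL_n(c_n(k,\alpha))\big)\subset\big\{T(q):\ q\in\LC,\ n\,h^2(p_0,q)\le Ck\log(n/\alpha)\big\}.
\end{equation}
The plug-in estimator $T(\mle)$ lies in the same set. In terms of sample size, we have the following.

\begin{corollary}\label{cor:size}
Let $\HH$ have order $k$, let $e^{-n}\le\alpha\le1/16$, and let $p_0\in\LC$ be $(n,\alpha,\alpha)$-separated from $\HH$. If $N\ge3$ and $N\ge Ckn\log N$, then the likelihood ratio test with $N$ observations and critical value $c_N(k,\alpha)$ has power at least $1-\alpha$ at $p_0$.
\end{corollary}

The order $k\log n$ in \eqref{eq:sand} cannot be reduced by using a different method.

\begin{proposition}\label{prop:lower}
Let $\XX=\ZZ$, let $n$ be sufficiently large and let $1\le k\le n^{1/12}$. There is no family of confidence sets $R_S\subset\RR^S$, indexed by the sets $S$ of $k$ integers, such that under every $p_0\in\LC$ each of the following has probability at least $3/4$:
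\begin{itemize}
\item[--] $p_0|_S\in R_S$ for all $S$;
\item[--] $R_S\subset\{q|_S:\ q\in\LC,\ n\,h^2(p_0,q)\le10^{-5}k\log n\}$ for all $S$.
\end{itemize}
\end{proposition}

\subsection{Efficiency for small error probabilities}

When the error probabilities are small, the factor $Ck\log N$ in Corollary \ref{cor:size} can be replaced by $1+\varepsilon$.

\begin{theorem}\label{thm:eff}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\HH$ have order $k$ and let $n\ge3$. Let $L\le L'$ be the numbers $\log(1/\alpha)$ and $\log(1/\beta)$ in increasing order, and suppose that
\begin{equation}\label{eq:range}
L\ge C_\varepsilon\big(k\log^2n+\sqrt{L'}\big),\qquad L'\le n.
\end{equation}
Then the likelihood ratio test with $N=\lfloor(1+\varepsilon)n\rfloor$ observations and critical value $c_N(k,\alpha)$ has level $\alpha$ on $\HH$. Its type II error is at most $\beta$ at every $p_0\in\LC$ that is $(n,\alpha,\beta)$-separated from $\HH$.
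\end{theorem}

The test depends on neither $p_0$ nor $\beta$. Both $\HH$ and $p_0$ may vary arbitrarily with $n$, and their supports may differ. For comparison, Hoeffding's (1965) argument for a multinomial model with $d$ cells has a remainder of order $d\log n$ in the exponent. Here the number of cells may be infinite, and the remainder depends on the order of the hypothesis instead.

\subsection{Confidence intervals for $p_0$}

The intervals of Balabdaoui et al.\ (2013, Section 4.3) treat the knots of the MLE as the true ones. They are subject to the boundary effect described by Andrews (2000) for the bootstrap.

\begin{proposition}\label{prop:plug}
Let $I_n$ be the nominal $95\%$ plug-in interval for $p_0(2)$. Then
\[
\limsup_{n\to\infty}\ \inf_{p_0}\ \Pr\nolimits_{p_0}\{p_0(2)\in I_n\}\le0.475,
\]
where the infimum is over the log-concave pmfs with support $\{0,1,2\}$.
\end{proposition}

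This concerns uniform coverage, and does not decide whether those intervals are asymptotically conservative at each fixed pmf. By Theorem \ref{thm:level}, the band formed by the infimum and supremum of $q(x)$ over $\LL_n(c_n(1,\alpha))$ covers $p_0$ everywhere with probability at least $1-\alpha$. It needs no knowledge of the knots, and it narrows where $\log p_0$ is nearly linear.

\begin{corollary}\label{cor:band}
Let $p_0\in\LC$, $n\ge3$ and $e^{-n}\le\alpha<1$. With probability at least $1-\alpha$, the following holds for all $x,w\in\XX$ with $w>0$, all $a>0$ and all $\delta\ge0$. Suppose that on $[x-w,x+w]$ we have $p_0\ge a$ and $\log p_0$ is within $\delta$ of an affine function, and that $naw\ge C\log(n/\alpha)$. Then
\[
\sup_{q\in\LL_n(c_n(1,\alpha))}\Big|\log\frac{q(x)}{p_0(x)}\Big|\le3\delta+C\sqrt{\frac{\log(n/\alpha)}{naw}} .
\]
\end{corollary}

The case $\delta=0$ includes the geometric distribution. It gives for this band a gain from long linear stretches, of the kind that Balabdaoui et al.\ (2013) saw in simulations. On $\RR$, at an interior point near which $\log p_0$ has a bounded second derivative, the width is $O((\log n/n)^{2/5})$ for fixed $\alpha$. As the constants are universal, the results also apply to the cell probabilities of log-concave data grouped on a regular grid whose mesh depends on $n$.

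The band is given by convex optimisation. Indeed, the concave $\psi$ with $\int e^\psi\le1$ and $\sum_i\psi(X_i)\ge\ell_n(\mle)-c$ form a convex set, and normalising such a $\psi$ raises it by at most $c/n$. Optimising $\psi(x)$ over this set therefore gives the logarithms of the limits to within $c/n$, with the error on the conservative side.

\section{Discussion}

For hypotheses of finite order in the univariate log-concave model, the infinite-dimensional nuisance parameter affects both the level and the power of the likelihood ratio test only through logarithmic terms.

Our numerical constants are very conservative. At $n=700$ and $\alpha=0.05$, $c_n(1,\alpha)$ exceeds $900$, so a sharper calibration is needed for data sets of the size of the H1N1 study in Balabdaoui et al.\ (2013). The power results remain true for any smaller critical value. Also, Proposition \ref{prop:lower} is a worst case statement about simultaneous inference. At a fixed point of a fixed pmf the estimation error is of order $n^{-1/2}$, and inside a log-linear stretch the band of Walther et al.\ (2022) has $\log\log n$ where our bound has $\log n$.

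We do not know whether $\log^2n$ can be replaced by $\log n$ in \eqref{eq:range}. Global functionals such as moments are not covered, and neither is inference on the Kullback--Leibler projection in a misspecified model.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:pair}}

If $(a,b)$ contains no point of $\XX$, take $\tq=q$. Otherwise let $\varphi=\log p$ and $\psi=\log q$, which are bounded on $J$. For $\gamma\in\RR$, let $\varphi_\gamma$ equal $\varphi+\gamma$ on $(a,b)$ and $\psi$ at $a$ and $b$. Put $m_\gamma=\min(\psi,\varphi_\gamma)$, and let $H_\gamma$ be the least concave majorant of $\varphi_\gamma$ on $J$. Let $A_\gamma$ be the lowest line through $(a,\psi(a))$ that majorises $m_\gamma$ on $J$. Its slope is
\[
\sigma_\gamma=\sup_{y\in(a,b]}\frac{m_\gamma(y)-\psi(a)}{y-a}.
\]
Define $B_\gamma$ in the same way from $(b,\psi(b))$. A line of infinite slope is read as $+\infty$ away from its base point. Our candidate is
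\[
\chi_\gamma=\min(A_\gamma,H_\gamma,B_\gamma).
\]
It is concave, it majorises $m_\gamma$, and it equals $\psi$ at $a$ and $b$. Since $m_\gamma\le\psi$, its right slope at $a$ is at most that of $\psi$, and its left slope at $b$ is at least that of $\psi$. These slopes of $\psi$ can be infinite only at an end of the support of $q$. Hence $\chi_\gamma$, extended by $\psi$ outside $J$, is concave on $\XX$.

\medskip\noindent\emph{An observation.} Let $\bar\psi$ be the chord of $\psi$ over $J$. Fix $z\in(a,b)$ and $t$ with $\bar\psi(z)<t<H_\gamma(z)$. Let $l_t$ be the line through $(a,\psi(a))$ and $(z,t)$, and $l_t'$ the line through $(z,t)$ and $(b,\psi(b))$. We claim that
\begin{equation}\label{eq:obs}
\varphi_\gamma>l_t\text{ somewhere in }(a,z)\ \text{ and }\ \varphi_\gamma>l_t'\text{ somewhere in }(z,b)\quad\Longrightarrow\quad\varphi_\gamma(z)>t .
\end{equation}
Since $H_\gamma(z)>t$, some chord of the graph of $\varphi_\gamma$, with ends $y_1\le z\le y_2$, passes above $(z,t)$. As $t>\bar\psi(z)$, we have $(y_1,y_2)\ne(a,b)$. If both ends are in $(a,b)$, the claim follows from concavity of $\varphi$. If $y_1=a$, then $\varphi+\gamma$ exceeds $l_t$ at $y_2\ge z$ and at a point of $(a,z)$, and hence at $z$. The case $y_2=b$ is symmetric.

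\medskip\noindent\emph{Property (b), with $\kappa=e^\gamma$.} Suppose $\chi_\gamma(z)>\psi(z)$, and take $t$ strictly between these numbers. Since $A_\gamma(z)>t$, we have $m_\gamma(y)>l_t(y)$ for some $y>a$. Necessarily $y<z$, because $m_\gamma\le\psi\le l_t$ on $[z,b]$. The same reasoning applies on the right, so \eqref{eq:obs} gives $\varphi_\gamma(z)>t$. Letting $t\uparrow\chi_\gamma(z)$, we conclude that $m_\gamma\le\chi_\gamma\le\max(\psi,\varphi_\gamma)$.

\medskip\noindent\emph{Property (c).} The sets $J_1=\{\chi_\gamma=A_\gamma\}$ and $J_3=\{\chi_\gamma=B_\gamma\}\setminus J_1$ are an initial and a final subinterval of $J$. Let $z$ lie in the remainder $J_2$, so that $H_\gamma(z)<\min(A_\gamma(z),B_\gamma(z))$. Then $H_\gamma(z)>\bar\psi(z)$, since otherwise $H_\gamma=\bar\psi=A_\gamma$. Put $t_0=H_\gamma(z)$. As before, $m_\gamma(y)>l_{t_0}(y)$ for some $y>a$, and $y<z$ because $m_\gamma\le H_\gamma\le l_{t_0}$ on $[z,b]$. The same holds on the right. So \eqref{eq:obs} applies to every $t\in(\bar\psi(z),t_0)$, and $\varphi_\gamma(z)=H_\gamma(z)=\chi_\gamma(z)$.

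\medskip\noindent\emph{Choice of $\gamma$.} We first show that $\chi_\gamma(z)$ is continuous in $\gamma$. By symmetry it suffices to treat $\min(A_\gamma,H_\gamma)(z)$. The function $H_\gamma(z)$ is nondecreasing and $1$-Lipschitz in $\gamma$. On $\ZZ$, $\sigma_\gamma$ is a maximum of finitely many continuous functions, and we are done.

On $\RR$, put $\gamma_0=\psi(a)-\varphi(a+)$. Let $\sigma^\psi$ and $\sigma^\varphi$ be the limits, as $y\downarrow a$, of $\{\psi(y)-\psi(a)\}/(y-a)$ and $\{\varphi(y)-\varphi(a+)\}/(y-a)$. For $\gamma>\gamma_0$ we have $\sigma_\gamma=\sigma^\psi$. For $\gamma<\gamma_0$, the quotient defining $\sigma_\gamma$ tends to $-\infty$ as $y\downarrow a$, locally uniformly in $\gamma$, so $\sigma_\gamma$ is locally Lipschitz. Being nondecreasing and lower semicontinuous, $\sigma_\gamma$ is left-continuous at $\gamma_0$. Finally, $\sigma_{\gamma_0}\ge\min(\sigma^\psi,\sigma^\varphi)$. If $\sigma_\gamma$ jumps at $\gamma_0$, then $\sigma_{\gamma_0}\ge\sigma^\varphi$, and therefore $A_{\gamma_0}\ge H_{\gamma_0}$. In that case $H_{\gamma_0}\le\min(A_\gamma,H_\gamma)\le H_\gamma$ for $\gamma\ge\gamma_0$, which gives right-continuity.

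By (b) and dominated convergence, $\int_Je^{\chi_\gamma}$ is continuous in $\gamma$. It is at most $Q(J)$ at $\gamma=\inf_J(\psi-\varphi)$ and at least $Q(J)$ at $\gamma=\sup_J(\psi-\varphi)$. An intermediate value gives a density $\tq$ satisfying (a)--(c).

\medskip\noindent\emph{Property (d).} By (b), $\{u(p/\tq)-u(1/\kappa)\}(q-\tq)\le0$ on $J$. Integrate, and use $\int_J(q-\tq)=0$. \qed

\subsection{Two lemmas}

Write $X_i=F_{p_0}^{-1}(U_i)$ with independent uniform $U_i$. Let $D_j=U_{(j+1)}-U_{(j)}$, $0\le j\le n$, be the spacings, where $U_{(0)}=0$ and $U_{(n+1)}=1$. Let $R=[X_{(1)},X_{(n)}]$. Put $V_q(z)=\min\{Q((-\infty,z]),Q([z,\infty))\}$ and $V=V_{p_0}$. Then
\begin{equation}\label{eq:V}
q(z)\ge\|q\|V_q(z)\ \ (q\in\LC),\qquad V(X_i)\ge\min(U_i,1-U_i),\qquad\|p_0\|\mu(R)\ge U_{(n)}-U_{(1)}.
\end{equation}
For the first inequality, let $y\le z$ and integrate $q(y)q(z+t)\le q(z)q(y+t)$ over $t\ge0$. The case $y\ge z$ is symmetric. The other two follow from the quantile representation.

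\begin{lemma}\label{lem:height}
If $q\in\LL_n(c)$, then $\|q\|\mu(R)\le81n^2+18(1+c)$, and the oscillation of $\log q$ on $R$ is at most $Cn^2(1+c)$.
\end{lemma}

\begin{proof}
Let $y=\|q\|\mu(R)$ and $\Delta=\log\|q\|-\min_R\log q$. The minimum is attained at an end of $R$, which is an observation. Comparison with the uniform density on $R$ gives $-n\log\mu(R)-c\le\ell_n(q)\le n\log\|q\|-\Delta$. Hence $\Delta\le n\log y+c\le n\sqrt y+c$.

Let $q(x)>0$, and shrink the real convex hull of $R\cup\{x\}$ towards $x$ by the factor $1/\max(1,\Delta)$. By concavity, $q\ge q(x)/e$ on the resulting interval. Its $\mu$-measure is at least $\mu(R)/\{3\max(1,\Delta)\}$; on $\ZZ$, use that a real interval of length $l$ containing an integer contains at least $\max(1,l-1)\ge(l+1)/3$ integers. Thus $y\le9\max(1,\Delta)\le9(1+c+n\sqrt y)$, and both claims follow.
\end{proof}

Call a measurable $g\ge0$ \emph{$(m,B)$-regular} if $0<g(X_i)\le B/V(X_i)$ for all $i$, and the sample is covered by at most $m$ disjoint intervals on each of which $g$ is unimodal. Unimodal means that $g(y)\ge\min\{g(x),g(z)\}$ whenever $x\le y\le z$.

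Piecewise monotone likelihood ratios are also the source of the adaptation results of Baraud and Birg\'e (2016). To obtain the leading constant one, we use the combinatorics of concave majorants, which Groeneboom and Pyke (1983) applied to the Grenander estimator.

\begin{lemma}\label{lem:tilt}
With probability at least $1-\delta$, for all $m\ge1$, $B\ge1$ and all $(m,B)$-regular $g$,
\[
\sum_{i=1}^n\log g(X_i)\le n\Big(\int gp_0-1\Big)+m\log(eBn)+\Big(\sqrt{\log(1/\delta)}+\sqrt{8m\log(11n)}\Big)^2 .
\]
\end{lemma}

\begin{proof}
The bound increases with $m$, so we may assume that there are exactly $m$ intervals and that each contains an observation. They divide the ranks $1,\dots,n$ into $m$ blocks. In each block choose a \emph{peak}, a rank at which $g_i=g(X_{(i)})$ is largest. The other ranks of the block form two \emph{runs}, possibly empty, on which $g_i$ is monotone.

We give each rank $i$ its own spacing $D_{j(i)}$. A rank in a run receives the adjacent spacing on the side of its peak. By unimodality $g\circ F_{p_0}^{-1}\ge g_i$ on that spacing, so
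\[
\int gp_0\ge\sum_{i\text{ in runs}}g_iD_{j(i)}.
\]
A peak $i$ receives the spacing just before its block if $U_{(i)}\le1/2$, and the spacing just after its block otherwise. By \eqref{eq:V}, $g_i\le B/D_{j(i)}$. Peaks of the first kind precede those of the second kind, so no spacing is used twice. Exactly one spacing, $D_{j_0}$, is left over.

Write $D_j=E_j/G$, where the $E_j$ are independent standard exponential variables with sum $G$. Put $\gamma_i=ng_i/G$ and $\zeta(y)=y-1-\log y$. Using $n\log(G/n)+n\le G$, we find
\begin{align*}
\sum_i\log g_i-n\Big(\int gp_0-1\Big)\le{}&m\log(eBn)+\sum_{i\text{ in runs}}\{\log\gamma_i-(\gamma_i-1)E_{j(i)}\}\\
&+\sum_{\text{peaks }i}\zeta(E_{j(i)})+E_{j_0}.
\end{align*}
In each run, maximise over all positive sequences $\gamma_i$ that are monotone in the given direction. Let $Z$ be the resulting sum of the last three terms. It depends on $g$ only through the $2m$ run lengths and the number of peaks of the first kind. Fix these numbers. The contributions of the runs, the peaks and $j_0$ are then independent.

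In a run, the maximising $1/\gamma_i$ are the slopes of the convex minorant, or concave majorant, of the random walk with steps $E_{j(i)}$ (Robertson, Wright and Dykstra, 1988, Section 1.5). A face of length $l$ and increment $T$ contributes $l\zeta(T/l)$. We use the following theorem of Spitzer (1956); see also Abramson and Pitman (2011). For a walk with $r$ independent steps from a continuous law, the unordered face lengths are distributed as the cycle lengths of a uniform permutation of $r$ objects. The unordered collection of lengths and increments has the law obtained by attaching to each cycle of length $l$ an independent sum of $l$ steps.

Let $0<\lambda<1$ and $a=1/(1-\lambda)$. If $T$ is a sum of $l$ standard exponentials, direct integration gives
\[
\mathbb E\,e^{\lambda l\zeta(T/l)}=\frac{\Psi(l/a)}{\Psi(l)}\le a,\qquad\Psi(x)=\Gamma(x)e^xx^{-x}.
\]
The inequality holds because $\log\{x\Psi(x)\}$ has derivative $(\log\Gamma)'(x+1)-\log x>0$. The generating function of the number of cycles, at $a$, is $\binom{r+a-1}{r}$. So a run of length $r$ contributes at most this factor to $\mathbb Ee^{\lambda Z}$. Each peak, and $j_0$, contributes at most $a$.

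Now sum over the run lengths, which add up to $n-m$, and over the $m+1$ choices for the peaks. The negative binomial convolution identity gives
\[
\mathbb E\max e^{\lambda Z}\le(m+1)a^{m+1}\binom{n-m+2ma-1}{n-m}\le(e^2n)^{2ma}\le2^{-m}e^{aM},
\]
where $M=2m\log(11n)$. Here we used $\prod_{j\le n}\{1+(2ma-1)/j\}\le(en)^{2ma-1}$, $m+1\le en$ and $a^{m+1}\le e^{2ma}$.

Let $x=\log(1/\delta)$, $t=(\sqrt{x+M}+\sqrt M)^2$ and $\lambda=\sqrt{(x+M)/t}$. Then $\lambda t-aM=x$, so $\Pr(\max Z>t)\le2^{-m}\delta$. Since $t\le(\sqrt x+2\sqrt M)^2$, a union bound over $m$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:level}}

Given $S$, take in each maximal interval of $\XX\setminus S$ the smallest closed interval containing the observations there, if any. Add the singletons formed by the observed points of $S$. We call these the \emph{sample intervals} of $S$. They are disjoint and cover the sample. By Theorem \ref{thm:pair}(a), straightening a density on them produces a density related to it by $\sim_S$.

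We have $\Pr(U_{(n)}-U_{(1)}\le1/11)\le n11^{1-n}\le e^{-n}/2\le\alpha/2$. Work outside this event, and on the event of Lemma \ref{lem:tilt} with $\delta=\alpha/2$. By Lemma \ref{lem:height} and \eqref{eq:V}, $\|\mle\|\le11\cdot83\,n^2\|p_0\|$.

Let $\tq$ be obtained by straightening $p_0$ towards $\mle$ on the sample intervals, so that $\tq\sim_Sp_0$. Let $g=\mle/\tq$ on these intervals and $g=0$ elsewhere. By (d), $\int gp_0\le1$. By (c), the sample is covered by at most $3(k+1)+k\le7k$ intervals on which $g$ is unimodal.

It remains to bound $g(z)$ for an observation $z$ in a sample interval $J$. If $\kappa\mle(z)\ge p_0(z)$, then $\tq(z)\ge p_0(z)\ge\|p_0\|V(z)$. Otherwise $g(z)\le1/\kappa$, and this is at most $4/V(z)$ unless $\kappa<V(z)/4$.

In the last case, let $q^*\in\LC$ equal $\tq$ on $J$ and $p_0$ elsewhere. Since $q^*\le\max(p_0,\kappa\mle)$, the total variation distance between $q^*$ and $p_0$ is at most $\kappa<V(z)/4\le1/4$. Hence $V_{q^*}(z)\ge3V(z)/4$. Also $\|q^*\|>\|p_0\|/8$. For otherwise \eqref{eq:V} would give $q^*\le p_0/2$ on $\{V\ge1/4\}$, a set of $P_0$-probability at least $1/2$, and the distance would be at least $1/4$. Applying \eqref{eq:V} to $q^*$ gives $\tq(z)\ge\|p_0\|V(z)/11$.

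Thus $g$ is $(7k,B)$-regular with $B=11^2\cdot83\,n^2$, and $eBn\le(31n)^3$. By Lemma \ref{lem:tilt},
\[
\ell_n(\mle)-\ell_n(\tq)\le21k\log(31n)+\Big(\sqrt{\log(2/\alpha)}+\sqrt{56k\log(11n)}\Big)^2\le c_n(k,\alpha).
\]
The event used depends on neither $S$ nor $k$. \qed

\subsection{Proofs of Theorem \ref{thm:acc} and Corollary \ref{cor:size}}

We may assume $k\le n$, as $h^2\le1$. Let $D=\min_jD_j$. Since $\Pr(D<t)\le n(n+1)t$, with probability at least $1-\beta$ we have both $D\ge\beta/(4n^2)$ and the event of Lemma \ref{lem:tilt} with $\delta=\beta/2$. Work on this event, and fix $q\in\LL_n(c)$ and $S$. Put $\Theta=n(1+c)/\beta$. By \eqref{eq:V} and Lemma \ref{lem:height}, $\log p_0$ and $\log q$ have oscillation at most $K=C\Theta^2$ on $R$.

We straighten twice. First let $\tq$ be obtained by straightening $q$ towards $p_0$ on the sample intervals of $S$. Then $\tq\sim_Sq$. For each sample interval $J$, let $J'\subset J_2$ be the smallest closed interval containing the observations in $J_2$; it may be empty. Let $r\in\LC$ be obtained by straightening $p_0$ towards $q$ on the intervals $J'$. The density $r$ will serve as a competitor to $q$ in the likelihood. Define
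\[
g=\frac{p_0\,q}{\tq\,r}\ \text{ on }R,\qquad g=0\ \text{ elsewhere}.
\]
Then $g=1$ on the part of $R$ outside the sample intervals, $g=q/\tq$ on $J\setminus J'$, and $g=q/(\kappa r)$ on $J'$, where $\kappa$ is the constant of the first straightening. Applying (d) on $J'$ and then on $J$,
\[
\int_Jgp_0\le\int_{J\setminus J'}\frac{p_0q}{\tq}+\frac{Q(J')}{\kappa}=\int_J\frac{p_0q}{\tq}\le P_0(J).
\]
So $\int gp_0\le1$. Moreover $g$ is log-concave on $J_1$, on $J_3$ and on the three pieces of $J'$. In all, at most $5(k+1)+k\le11k$ such intervals cover the sample.

Next we bound $g$ at the observations. At the ends of $R$ it equals one. Any other observation $z$ is at distance at least $d=D/(2\|p_0\|)$ from both ends, because the closed interval between $z$ and an end has $P_0$-probability at least $D$. By (b) and the range of $\kappa$, both $\tq/p_0$ and $q/r$ lie between $\inf_Rq/p_0$ and $\sup_Rq/p_0$ on $R$. Hence $\log p_0,\log q,\log\tq$ and $\log r$ are concave with oscillation at most $3K$ on $R$. They are therefore $(6K/d)$-Lipschitz within distance $d/2$ of $z$. It follows that $gp_0\ge g(z)p_0(z)/e$ on a set of $\mu$-measure at least $d/(CK)$. As $\int gp_0\le1$, \eqref{eq:V} gives $g(z)\le CK/\{DV(z)\}$.

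So $g$ is $(11k,\Theta^C)$-regular. By Lemma \ref{lem:tilt} and $\ell_n(r)\le\ell_n(\mle)\le\ell_n(q)+c$,
\begin{equation}\label{eq:twopoint}
\ell_n(p_0)-\ell_n(\tq)=\sum_i\log g(X_i)+\ell_n(r)-\ell_n(q)\le c+Ck\log\Theta .
\end{equation}

Finally, consider $g'=\sqrt{\tq/p_0}$ on $R$, extended by zero. Its logarithm is convex on $J_1$ and $J_3$ and constant on $J_2$, so each $J$ splits into at most five intervals of monotonicity. By \eqref{eq:V} and Lemma \ref{lem:height}, $g'^2\le\sup_Rq/p_0\le\|q\|\mu(R)/D^2\le\Theta^C$. Also $\int g'p_0\le1-h^2(p_0,\tq)$. Lemma \ref{lem:tilt} now gives
\[
\tfrac12\{\ell_n(\tq)-\ell_n(p_0)\}\le-nh^2(p_0,\tq)+Ck\log\Theta.
\]
With \eqref{eq:twopoint}, $2nh^2(p_0,\tq)\le c+C_1k\log\Theta$ for a universal $C_1\ge1$. Since $C_1k\log(1+c)\le c+C_1k\log(C_1k)$ and $k\le n$, the theorem follows.

For the corollary, separation and the data processing inequality give $\{1-h^2(p_0,q)\}^n\le2\sqrt\alpha\le\alpha^{1/4}$ for all $q\in\HH$. Since $\alpha\ge e^{-n}$, this yields $h^2(p_0,q)\ge\log(1/\alpha)/(5n)$. On the event of Theorem \ref{thm:acc} with $\beta=\alpha$, acceptance would produce $\tq\in\HH$ with $Nh^2(p_0,\tq)\le Ck\log(N/\alpha)$. The condition on $N$ rules this out. \qed

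\subsection{Proof of Theorem \ref{thm:eff}}

The level follows from Theorem \ref{thm:level}. For the power, work on the event of Corollary \ref{cor:part}, with $N$ observations and $\beta$ in place of $\alpha$. Suppose that some $q\in\HH$ lies in $\LL_N(c_N(k,\alpha))$. We shall find $\tq\in\HH$ that contradicts separation. Below, $\eta$ is a sufficiently small universal multiple of $\varepsilon$, and $C_\varepsilon$ is then taken large. Note that $n\ge L\ge C_\varepsilon$.

\medskip\noindent\emph{Step 1: the density $\tq$.} Let $S$ be the set attached to $q$ in the definition of order, and let $I_0=\{p_0q>0\}$. Choose a compact subinterval of each maximal interval of $I_0\setminus S$, and add the singletons of $S\cap I_0$. Do this so that the rest of $I_0$, denoted by $I_1$, has $(P_0+Q)(I_1)\le1/n$. Let $\tq$ be obtained by straightening $q$ towards $p_0$ on these intervals. Then $\tq\sim_Sq$, so $\tq\in\HH$. For $0<s<1$ put
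\[
\rho_s=\int p_0^{1-s}\tq^{\,s},\qquad b(s)=s\log(1/\alpha)+(1-s)\log(1/\beta)\in[L,L'].
\]

\medskip\noindent\emph{Step 2: reduction to a partition.} We quantise the likelihood ratio, a standard device (cf.\ Pensia, Jog and Loh, 2023). Consider the grid consisting of $0$ and the numbers $\pm n^{-1}(1-\eta)^{-j}$, $j=0,1,\dots$, stopped at the first modulus $A\ge n\log n$. It has at most $C\eta^{-1}\log n$ points. Let $\xi=\log(p_0/\tq)\in[-\infty,\infty]$, and let $f$ be $\xi$ rounded towards zero to the grid. On $I_1$, and where both densities vanish, set $f=0$ instead. By (c), $f$ is constant on the cells of a partition $\Pi$ of $\XX$ into $k'\le Ck\eta^{-1}\log n$ intervals.

Let $1/n\le s\le1-1/n$ and $v(t)=(1-s)p_0e^{-st}+s\tq e^{(1-s)t}$. The weighted arithmetic--geometric mean inequality on each cell, followed by (d), gives
\[
\sum_{I\in\Pi}P_0(I)^{1-s}Q(I)^s\le\int\{(1-s)p_0e^{-sf}+sqe^{(1-s)f}\}\le\int v(f).
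\]
Where both densities are positive, $v$ is convex in $t$, with minimum $v(\xi)=p_0^{1-s}\tq^{\,s}$. Outside $I_1$ there are three cases.
\begin{itemize}
\item[--] If $1/n\le|\xi|\le A$, then $f/\xi\in[1-\eta,1]$, so $v(f)\le\eta v(0)+(1-\eta)p_0^{1-s}\tq^{\,s}$.
\item[--] If $|\xi|<1/n$, then $v(f)-p_0^{1-s}\tq^{\,s}\le|p_0-\tq|\le(p_0+\tq)/n$.
\item[--] If $\xi>A$, then $v(f)\le p_0e^{-sA}\le p_0/n$. Likewise $v(f)\le\tq/n$ if $\xi<-A$.
\end{itemize}
The set $I_1$ contributes at most $1/n$. Therefore
\begin{equation}\label{eq:quant}
\sum_{I\in\Pi}P_0(I)^{1-s}Q(I)^s\le\eta+(1-\eta)\rho_s+3/n .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for $\rho_s$.} Write $\KL_\Pi$ for the divergence between cell probabilities. Jensen's inequality, Corollary \ref{cor:part} and \eqref{eq:pyth} give
\begin{align*}
-N\log\sum_{I\in\Pi}P_0(I)^{1-s}Q(I)^s&\le(1-s)N\,\KL_\Pi(\widehat p_N\|p_0)+sN\,\KL_\Pi(\widehat p_N\|q)\\
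&\le(1-s)c_N(k',\beta)+s\,c_N(k,\alpha)\le(1+\eta)b(s).
\end{align*}
The last step uses $L\ge Ck\eta^{-3}\log^2n$. Let $y=1-\exp\{-(1+\eta)b(s)/N\}$. Since $b(s)\le n\le N$, we have $y\le\min\{1-e^{-2},2b(s)/N\}$. By \eqref{eq:quant}, $1-\rho_s\le y+2\eta y+6/n\le1-e^{-3}$. As $-\log(1-x)$ is Lipschitz on $[0,1-e^{-3}]$,
\[
-n\log\rho_s\le\frac{1+C\eta}{1+\varepsilon}\,b(s)+C\le(1-\varepsilon/3)\,b(s),\qquad1/n\le s\le1-1/n.
\]
The function $-n\log\rho_s$ is concave and nonnegative on $(0,1)$. For $s<1/n$ it is therefore at most $(1-1/n)^{-1}$ times its value at $1/n$, while $|b(s)-b(1/n)|\le1$. The same holds near $s=1$. Hence $\Phi(s)=b(s)+n\log\rho_s$ satisfies
\begin{equation}\label{eq:Phi}
\varepsilon L/4\le\Phi(s)\le L'\qquad\text{for all }0<s<1 .
\end{equation}

\medskip\noindent\emph{Step 4: no test separates $\tq$ from $p_0$.} We use the tilting argument of Shannon, Gallager and Berlekamp (1967), with a variance bound that is uniform in the two densities. Let $\mathbf p$ and $\mathbf q$ be the $n$-fold products of $p_0$ and $\tq$. A test with errors at most $\alpha$ and $\beta$ can exist only if $\int\min(\mathbf q/\alpha,\mathbf p/\beta)\le2$.

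Let $\mathbb E_s$ denote expectation under the density $\mathbf p^{1-s}\mathbf q^s/\rho_s^n$, and put $Y=\log\{\beta\mathbf q/(\alpha\mathbf p)\}$. Then $Y$ has mean $\Phi'(s)$, and
\begin{equation}\label{eq:sgb}
\int\min(\mathbf q/\alpha,\mathbf p/\beta)=e^{\Phi(s)}\,\mathbb E_s\exp\{-sY_+-(1-s)Y_-\}.
\end{equation}
For all real $x$ we have $(1-s)e^{-sx}+se^{(1-s)x}-1\ge s^2(1-s)^2x^2/2$. To see this, bound the exponential with nonnegative argument below by its quadratic Taylor polynomial, and the other by its linear one. Take $x=\log(\tq/p_0)$, multiply by $p_0^{1-s}\tq^{\,s}$ and integrate over $I_0$. By \eqref{eq:Phi}, $-n\log\rho_s\le L'\le n$, so
\[
s^2(1-s)^2\,\mathrm{Var}_s(Y)\le2n(1-\rho_s)/\rho_s\le2eL'.
\]

Put $\lambda=8\sqrt{L'}$, and let $s$ minimise $\Phi(s)-\lambda\log\{s(1-s)\}$. The minimum is attained in $(0,1)$ because $\Phi$ is bounded, and there $s(1-s)\Phi'(s)=\lambda(1-2s)$. By Chebyshev's inequality, with probability at least $1/2$ under the tilted law,
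\[
|s(1-s)Y-\lambda(1-2s)|\le\lambda/2 .
\]
On this event $Y>0$ forces $s<3/4$ and $sY\le6\lambda$. Likewise $Y<0$ forces $s>1/4$ and $(1-s)|Y|\le6\lambda$. By \eqref{eq:Phi} and \eqref{eq:range}, the quantity in \eqref{eq:sgb} is at least $\frac12\exp(\varepsilon L/4-48\sqrt{L'})>2$. This contradicts separation. So the test rejects on an event of probability at least $1-\beta$. \qed

\subsection{Remaining proofs}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $G=\lfloor n^{1/12}\rfloor$, $M=kG\le n^{1/6}$ and $\delta^2=10^{-3}M\log n/n$. Split $\{1,\dots,M\}$ into $k$ groups of size $G$. A word $\omega\in\{1,\dots,G\}^k$ selects a set $S_\omega$ with one point in each group. Define
\[
p_\omega(z)=Z^{-1}\big(e^{-z^2/M^2}+\delta1_{S_\omega}(z)\big),\qquad1\le z\le M.
\]
The normalising constant $Z\in[M/e,2M]$ does not depend on $\omega$. The second differences of $\log p_\omega$ are at most $-2/M^2+2e\delta$, which is negative for large $n$. So $p_\omega\in\LC$.

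Greedy selection gives a set $\Omega$ of at least $G^k/(2^kG^{k/2})\ge n^{k/25}$ words with pairwise Hamming distances at least $k/2$. Bounding the divergence by the chi-square distance gives $n\,\KL(p_\omega\|p_{\omega'})\le2e^2nk\delta^2/M\le0.015\,k\log n$. By Fano's inequality, for large $n$ no rule identifies every $\omega\in\Omega$ with probability at least $1/2$.

On the other hand, let $\omega'\ne\omega$ and let $q$ agree with $p_{\omega'}$ on $S_{\omega'}$. At $k/2$ or more points, $(\sqrt q-\sqrt{p_\omega})^2\ge\delta^2/(16M)$. Hence $nh^2(p_\omega,q)\ge nk\delta^2/(64M)>10^{-5}k\log n$. So when both events in the proposition occur, $\omega$ is the only word of $\Omega$ whose pmf is compatible with all the $R_S$. This happens with probability at least $1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plug}]
Let $\pi(z)\propto\theta^z$ on $\{0,1,2\}$ and $\tau^2=1/\pi(0)+4/\pi(1)+1/\pi(2)$. For $0<t<1$, sample from the log-concave pmf $p_n(z)\propto\pi(z)\exp(-t\tau1_{\{z=2\}}/\sqrt n)$. Consider the errors of the empirical pmf at $2$ and of the second difference of its logarithm. After standardisation, the delta method shows that they converge to a standard bivariate normal pair $(Z,Z')$ with correlation $\varrho=[\tau^2\pi(2)\{1-\pi(2)\}]^{-1/2}$.

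If $Z'<t$, the MLE is the empirical pmf and has a knot at $1$. The plug-in interval is then the Wald interval, which covers in the limit when $|Z|\le1.96$. If $Z'>t$, the MLE is the log-linear fit, whose standardised error at $2$ converges to $Z-\varrho(Z'-t)$. The interval covers when this error lies between the $2.5\%$ and $97.5\%$ quantiles of the concave least squares limit $Z-\varrho Z'_+$.

As $\theta\to0$ we have $\varrho\to1$. The error in the second case then tends to $t>0$, while the upper quantile tends to $0$. The limiting coverage therefore tends to $\Pr(-1.96\le Z<t)$. Now let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
Apply Theorem \ref{thm:acc} with $S=\{x\}$ and $\beta=\alpha$. It gives $\tq\in\LC$ with $\tq(x)=q(x)$ and $h^2(p_0,\tq)\le\epsilon^2$, where $\epsilon^2=C\log(n/\alpha)/n$. Put $\eta=3\epsilon/\sqrt{aw}$, which is at most $1/2$ by assumption. The subset of $[x-w,x+w]$ on which $|\sqrt{\tq/p_0}-1|>\eta$ has measure at most $2w/9<w/4$.

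Hence there are points $z_0\in[x-w,x]$, $z_1\in[x,x+w/4]$ and $z_2\in[x+3w/4,x+w]$ at which $|\log(\tq/p_0)|\le4\eta$. Let $f$ be $\log\tq$ minus the given affine function. It is concave, and $|f|\le\delta+4\eta$ at these three points. Interpolating between $z_0$ and $z_1$, and extrapolating from $z_1$ and $z_2$, gives $|f(x)|\le2(\delta+4\eta)$. Thus $|\log\{q(x)/p_0(x)\}|\le3\delta+8\eta$.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. \emph{Combin. Probab. Comput.} 20, 651--682.
\item Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica} 68, 399--405.
\item Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. \emph{J. R. Stat. Soc. B} 75, 769--790. arXiv:1107.3904.
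\item Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. \emph{Ann. Statist.} 29, 1699--1731.
\item Baraud, Y. and Birg\'e, L. (2016). Rho-estimators for shape restricted density estimation. \emph{Stochastic Process. Appl.} 126, 3888--3912.
\item Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2006.10264.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Doss, C. R. (2019). Concave regression: value-constrained estimation and likelihood ratio-based inference. \emph{Math. Program.} 174, 5--39.
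\item Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. \emph{Ann. Statist.} 47, 2950--2976.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} 15, 40--68.
\item D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730.
\item Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.} 11, 328--345.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.
\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
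\item Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2756--2779.
\item Pensia, A., Jog, V. and Loh, P.-L. (2023). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inform. Theory}.
\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\item Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. \emph{Inform. Control} 10, 65--103.
\item Shi, K., Wang, Q. and Ma, C. (2026). When are trade-off functions testable from finite samples? arXiv:2605.10774.
\item Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.
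\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. \emph{J. Comput. Graph. Statist.} 31. arXiv:2011.03668.
\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\end{list}
\end{small}

\end{document}
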